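# The exact parameter range of a relaxed projection method with linesearch for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Kesornprom, Pholasa, Cho and Cholamjiak proved weak convergence of a two-step relaxed projection method when its linesearch tolerance satisfies $\mu<1/4$. We keep their assumptions (a consistent problem in Hilbert spaces, with subdifferentials bounded on bounded sets) and determine all admissible parameters. Convergence holds for every operator if and only if $\mu\le 1/2$. More precisely, let $\gamma$ be the first trial stepsize and $\Lambda=\gamma\|A\|^2$. The method converges on all problems with this $\Lambda$ exactly when $\Lambda<2$, or $\Lambda=2$ and $\mu<1$, or $\Lambda>2$ and $\mu\le(1+\sqrt{1-2/\Lambda})^{-1}$. This region is the same for any number of inner steps. The worst-case order of the smallest of the first $N$ residuals is $N^{-1/2}$, except at equality in the last condition, where it is $N^{-1/4}$. If the half-spaces may be replaced by arbitrary tighter closed convex relaxations, the largest tolerance of the two-step method that is valid for every operator is $1-1/\sqrt2$.

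## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem **(SFP)** of Censor and Elfving [5] asks for a point of
$$S=\{x\in C: Ax\in Q\}.\tag{1.1}$$

Byrne's CQ-algorithm [4] solves it by projecting onto $C$ and $Q$. These projections may be expensive for level sets
$$C=\{x:c(x)\le0\},\qquad Q=\{y:q(y)\le0\}.$$
Building on Fukushima [6], Yang [17] therefore used the half-spaces
$$C_k=\{x:c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y:q(Ax_k)+\langle\zeta_k,y-Ax_k\rangle\le0\},\tag{1.2}$$
where $\xi_k\in\partial c(x_k)$ and $\zeta_k\in\partial q(Ax_k)$. They contain $C$ and $Q$. With
$$F_k(x)=\tfrac12\|(I-P_{Q_k})Ax\|^2,\qquad \nabla F_k(x)=A^*(I-P_{Q_k})Ax,$$
Yang's iteration is $x_{k+1}=P_{C_k}(x_k-\alpha\nabla F_k(x_k))$, where $0<\alpha<2/\|A\|^2$. Xu [16] treated it in Hilbert spaces.

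There are several ways to avoid computing $\|A\|$. López et al. [9] used a Polyak-type stepsize, while Qu and Xiu [10] and Gibali et al. [7] combined an extragradient step with backtracking. Suantai et al. [13] proposed the following scheme.

**Algorithm 1.1.** Fix $\gamma>0$, $\ell\in(0,1)$, $\mu>0$ and $x_1\in H_1$. Put
$$y_k=P_{C_k}(x_k-\alpha_k\nabla F_k(x_k)),\qquad x_{k+1}=P_{C_k}(y_k-\alpha_k\nabla F_k(y_k)),$$
where $\alpha_k$ is the first of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which
$$\alpha_k\max\{\|\nabla F_k(x_{k+1})-\nabla F_k(y_k)\|,\|\nabla F_k(y_k)-\nabla F_k(x_k)\|\}\le\mu(\|x_{k+1}-y_k\|+\|y_k-x_k\|).\tag{1.3}$$

Their main result [13, Theorem 3.3] is weak convergence for $\mu<1/4$, and we know of no larger published range for this algorithm. Related tests have been studied for minimizing one fixed convex objective. Kankam et al. [8] used a two-step test with tolerance below $1/8$. Bello Cruz and Nghia [3] used the one-step test with tolerance below $1/2$, and Salzo [12] allowed tolerances below $1$. Those results do not apply to (1.2), where the function and the constraint change at every iteration and $x_k$ may lie outside $C_k$.

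In this paper we replace the sufficient condition of [13] by a necessary and sufficient one, and find the worst-case order of the best residual throughout the resulting region. The proof uses the fact that $\nabla F_k$ has a fixed direction. We show that an inner step can increase the distance to a solution only by crossing the boundary of $A^{-1}(Q_k)$, and that only the first or second step can cross. We then find the exact tolerance for general convex relaxations. It is strictly smaller, so the half-space structure is needed to reach $1/2$.

## 2. Preliminaries

As in [13], the following assumptions are in force throughout:

- $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and subdifferentiable, hence weakly lower semicontinuous;
- $\partial c$ and $\partial q$ are bounded on bounded sets;
- $S\neq\emptyset$.

We write $d(x,M)$ for the distance from $x$ to a set $M$. The *residual* at $x_k$ is
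$$E_k=\max\{d(x_k,C_k),\ d(Ax_k,Q_k)/\|A\|\}.$$
By (1.2),
$$c(x_k)\le\|\xi_k\|E_k,\qquad q(Ax_k)\le\|A\|\|\zeta_k\|E_k.\tag{2.1}$$

**Lemma 2.1.** [2] *Let $M$ be a nonempty closed convex set. Then $v=P_Mx$ if and only if $v\in M$ and $\langle x-v,z-v\rangle\le0$ for all $z\in M$. Both $P_M$ and $I-P_M$ are nonexpansive.*

**Lemma 2.2.** *Let $M\subset H_2$ be nonempty, closed and convex, $s(x)=d(Ax,M)$ and $F=s^2/2$. Then $\nabla F$ is $\|A\|^2$-Lipschitz, $\|\nabla F(x)\|\le\|A\|s(x)$, and*
$$\langle\nabla F(x),x'-x\rangle\le s(x)\big(s(x')-s(x)\big).\tag{2.2}$$

*Proof.* The first two claims follow from $\nabla F=A^*(I-P_M)A$. Put $v=(I-P_M)Ax$ and $v'=(I-P_M)Ax'$. The left side of (2.2) equals $\langle v,v'-v\rangle+\langle v,P_MAx'-P_MAx\rangle$. The last term is nonpositive by Lemma 2.1. $\square$

**Lemma 2.3.** *If $E_k\to0$ along a bounded subsequence of $\{x_k\}$, then all weak cluster points of that subsequence lie in $S$. If $E_k\to0$ and $\{\|x_k-z\|\}$ is nonincreasing for every $z\in S$, then $\{x_k\}$ converges weakly to a point of $S$.*

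*Proof.* The first claim follows from (2.1), the boundedness of the subgradients and weak lower semicontinuity. The second follows because a Fejér monotone sequence with all weak cluster points in $S$ converges weakly [1]. $\square$

**Lemma 2.4.** [15] *Let $a_k\ge0$ and $a_{k+1}\le(1-\beta_k)a_k+\beta_kb_k$, where $\beta_k\in(0,1)$, $\sum\beta_k=\infty$ and $\limsup b_k\le0$. Then $a_k\to0$.*

## 3. Main results

We allow any number $m$ of inner steps. The case $m=2$ is exactly Algorithm 1.1.

**Algorithm 3.1.** Fix an integer $m\ge1$, $\gamma>0$, $\ell\in(0,1)$, $\mu>0$ and $x_1\in H_1$. At iteration $k$, for a trial stepsize $\alpha$, compute
$$y_0=x_k,\qquad y_{i+1}=P_{C_k}(y_i-\alpha\nabla F_k(y_i))\quad(0\le i<m).$$
Let $\alpha_k$ be the first of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which
$$\alpha\max_{0\le i<m}\|\nabla F_k(y_{i+1})-\nabla F_k(y_i)\|\le\mu\sum_{i=0}^{m-1}\|y_{i+1}-y_i\|,\tag{3.1}$$
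and let $x_{k+1}$ be the corresponding $y_m$.

Put
$$\Lambda=\gamma\|A\|^2,\qquad \lambda=\min\{\Lambda,\mu\ell\},\qquad \chi(t)=1-2t+\frac{2t^2}{\Lambda}.$$
If $\Lambda<2$, then $\chi$ is positive. If $\Lambda\ge2$, its smallest zero is
$$\mu_*(\Lambda)=\frac1{1+\sqrt{1-2/\Lambda}}.$$
We call the parameters

- *subcritical* if $\Lambda<2$, or if $\Lambda\ge2$ and $\mu<\mu_*(\Lambda)$;
- *critical* if $\Lambda>2$ and $\mu=\mu_*(\Lambda)$;
- *supercritical* if $\Lambda>2$ and $\mu>\mu_*(\Lambda)$, or if $\Lambda=2$ and $\mu\ge1$.

These cases are exhaustive. For subcritical parameters, set
$$\delta=\min_{0\le t\le\mu}\chi(t)=\chi(\min\{\mu,\Lambda/2\})\in(0,1).$$

**Lemma 3.2.** *The linesearch terminates, and $\lambda\le\alpha_k\|A\|^2\le\Lambda$.*

*Proof.* We use the usual backtracking argument [10, 13]. By Lemma 2.2, (3.1) holds whenever $\alpha\|A\|^2\le\mu$. Thus either $\alpha_k=\gamma$, or the rejected value $\alpha_k/\ell$ exceeds $\mu/\|A\|^2$. $\square$

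Replacing $(A,q,\gamma)$ by $(A/\|A\|,\ q(\|A\|\,\cdot),\ \Lambda)$ changes neither the iterates nor $E_k$. **In all remaining proofs we therefore assume $\|A\|=1$.** Then $\alpha=\alpha_k\in[\lambda,\Lambda]$.

Fix $k$ and $z\in S$. For the accepted points $y_i$, write
$$g_i=\alpha\nabla F_k(y_i),\quad s_i=d(Ay_i,Q_k),\quad n_i=y_i-g_i-y_{i+1},\quad d_i=\|y_i-y_{i+1}\|,$$
$$\Delta_i=\|y_i-z\|^2-\|y_{i+1}-z\|^2,\quad \Delta=\sum_{i<m}\Delta_i,\quad D=\sum_{i<m}d_i,\quad R=\|x_k-z\|.$$
Note that $\Delta=R^2-\|y_m-z\|^2\le R^2$. Expanding the squares and using Lemma 2.1, we have
$$\Delta_i=d_i^2+2\langle g_i+n_i,y_{i+1}-z\rangle,\qquad\langle n_i,y_{i+1}-v\rangle\ge0\quad(v\in C_k).\tag{3.2}$$
By Lemma 2.2, and since $y_i\in C_k$ for $i\ge1$,
$$\|g_i\|^2\le\Lambda\alpha s_i^2\quad(i\ge0),\qquad d_i\le\|g_i\|\quad(i\ge1).\tag{3.3}$$

If $\zeta_k\ne0$, define the affine function
$$h(x)=\frac{q(Ax_k)+\langle\zeta_k,Ax-Ax_k\rangle}{\|\zeta_k\|}.$$
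If $\zeta_k=0$, then $Q_k=H_2$ and we put $h=0$. In both cases the gradient $a$ of $h$ satisfies $\|a\|\le1$, and
$$h(z)\le0,\qquad s_i=\max\{h(y_i),0\},\qquad g_i=\alpha s_ia.\tag{3.4}$$
We say that step $i$ *overshoots* if $h(y_i)>0>h(y_{i+1})$.

**Lemma 3.3.** *If step $i$ overshoots, then $i\in\{0,1\}$ and $y_j=y_{i+1}$ for all $j>i$.*

*Proof.* The second claim holds because $y_{i+1}\in C_k$ and $g_{i+1}=0$.

Suppose $i\ge2$. Then $y_{i-1}\in C_k$. Also $s_{i-1}>0$, since otherwise $y_i=y_{i-1}$ and $s_i=0$. By (3.3) and (3.4),
$$s_i<h(y_i)-h(y_{i+1})\le\alpha\|a\|^2s_i,$$
so $\alpha\|a\|^2>1$. Hence $h(y_{i-1}-g_{i-1})<0<h(y_i)$, which shows that $y_{i-1}-g_{i-1}\notin C_k$. Consequently $C_k$ is a proper half-space, $y_i$ lies on its boundary, and its outer unit normal $\nu$ satisfies $\langle a,\nu\rangle<0$.

Put $a'=a-\langle a,\nu\rangle\nu$, and let $t\ge0$ be the distance from $y_{i-1}$ to the boundary of $C_k$. Then
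$$y_i=y_{i-1}-\alpha s_{i-1}a'+t\nu,\qquad y_{i+1}=y_i-\alpha s_ia'.$$
The first identity gives $0<s_i\le s_{i-1}(1-\alpha\|a'\|^2)$. The second then gives $h(y_{i+1})=s_i(1-\alpha\|a'\|^2)>0$, a contradiction. $\square$

**Lemma 3.4.** *Let $x_k\in H_1$ and $z\in S$ be arbitrary.*

(1) *For subcritical parameters, $\Delta\ge\delta\,d(x_k,C_k)^2$ and $\Delta\ge\min\{\delta,\lambda\}E_k^2$.*

(2) *For subcritical or critical parameters, $\Delta\ge0$, and there is $K=K(\Lambda,\mu,\ell)$ such that*
$$E_k^4\le KR^2\Delta,\qquad D^4\le m^2KR^2\Delta.$$

*Proof.* From (3.2) and (3.4),
$$\Delta_i\ge d_i^2+2\alpha s_ih(y_{i+1}).\tag{3.5}$$
We have $\alpha s_ih(y_{i+1})=\alpha s_i^2-\langle g_i,g_i+n_i\rangle$ and $d_i=\|g_i+n_i\|$. Together with (3.3), this turns (3.5) into
$$\Delta_i\ge\|n_i\|^2-(1-2/\Lambda)\|g_i\|^2.\tag{3.6}$$
We will also use $d(x_k,C_k)\le d_0$ and $|s_i-s_{i+1}|\le d_i$.

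*Step 1: no overshoot.* In this case (3.5) gives $\Delta\ge\sum d_i^2+2\alpha s_0s_1$. Since $s_0^2\le(s_0-s_1)^2+2s_0s_1$, we have $E_k^2\le d_0^2+2s_0s_1$. Thus
$$\Delta\ge d(x_k,C_k)^2,\qquad\Delta\ge\min\{1,\lambda\}E_k^2,\qquad m\Delta\ge D^2.$$
As $\Delta^2\le R^2\Delta$, both assertions follow.

*Step 2: an overshoot.* By Lemma 3.3 there are two possibilities.

(A) Step $0$ overshoots. Then $D=d_0$ and $\Delta=\Delta_0$. Put $p=\|g_0\|$ and $e=\|n_0\|$. By (3.6),
$$\Delta\ge e^2-(1-2/\Lambda)p^2.\tag{3.7}$$

(B) Step $1$ overshoots. Then $D=d_0+d_1$ and $\Delta=\Delta_0+\Delta_1$. Put $p=\|g_1\|$ and $e=d_0$. By (3.5) for $i=0$ and (3.6) for $i=1$,
$$\Delta\ge e^2-(1-2/\Lambda)p^2+\|n_1\|^2+2\alpha s_0s_1,\tag{3.8}$$
so (3.7) holds again.

In both cases $p>0$, and the gradient vanishes after the overshoot. Hence (3.1) gives $p\le\mu D$. Moreover $s_m=0$, so $s_0\le D$. Using the triangle inequality in case (A) and (3.3) in case (B), we obtain
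$$p\le\mu D,\qquad E_k\le D\le e+p.\tag{3.9}$$
For subcritical parameters, $p/(e+p)\le\mu$ and (3.7) yield
$$\Delta\ge(e+p)^2\chi\Big(\frac p{e+p}\Big)\ge\delta D^2.$$
This proves both assertions for such parameters.

*Step 3: an overshoot with critical parameters.* Put $r=\sqrt{1-2/\Lambda}\in(0,1)$ and $\eta=e-rp$. By (3.9), $(1+r)p\le D\le e+p$. With (3.7), this gives
$$0\le e+p-D\le\eta,\qquad\Delta\ge e^2-r^2p^2=\eta(e+rp)\ge0.\tag{3.10}$$

In case (A) we have $D=\|g_0+n_0\|$, so
$$\|n_0-rg_0\|^2=\eta^2+r\big((e+p)^2-D^2\big)\le\eta^2+2r\eta(e+p)\le3\Delta.$$
Write $g_0+n_0=r^{-1}(rg_0-n_0)+(1+r^{-1})n_0$. Since $\|y_1-z\|\le R$, (3.2) gives
$$\Delta\ge D^2-\frac2rR\sqrt{3\Delta}.$$
Using $\Delta\le R\sqrt\Delta$, we conclude that $D^2\le(1+2\sqrt3/r)R\sqrt\Delta$.

In case (B), (3.8) and (3.10) give $\|n_1\|^2\le\Delta$ and $\alpha s_0s_1\le\Delta/2$. Taking $i=0$ and $v=y_2$ in (3.2), we get $\langle n_0,g_1+n_1\rangle\ge0$. By (3.4),
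$$\langle n_0,g_1\rangle=\alpha s_1\big(h(y_0)-s_1\big)-\langle g_0,g_1\rangle\le\alpha s_0s_1-\alpha s_1^2.$$
Also $\|n_0\|\le d_0+\Lambda s_0\le(1+\Lambda)D$. Therefore
$$\frac{p^2}\Lambda\le\alpha s_1^2\le\alpha s_0s_1+\|n_0\|\|n_1\|\le\frac\Delta2+(1+\Lambda)D\sqrt\Delta.$$
Since $e^2\le\Delta+p^2$, it follows that
$$D^2\le2e^2+2p^2\le2(1+\Lambda)\Delta+4\Lambda(1+\Lambda)D\sqrt\Delta.$$
Young's inequality now gives $D^2\le\big(4(1+\Lambda)+16\Lambda^2(1+\Lambda)^2\big)\Delta$.

In both cases $E_k^4\le D^4\le KR^2\Delta$ for a suitable $K$. $\square$

**Theorem 3.5.** *Let $m\ge1$ and $\ell\in(0,1)$ be arbitrary, and let $\{x_k\}$ be generated by Algorithm 3.1.*

(1) *For subcritical parameters, $\{x_k\}$ converges weakly to a point of $S$, and*
$$\sum_{k\ge1}d(x_k,C_k)^2\le\frac{d(x_1,S)^2}{\delta},\qquad\min_{k\le N}E_k\le\frac{d(x_1,S)}{\sqrt{\min\{\delta,\lambda\}\,N}}.\tag{3.11}$$

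(2) *For critical parameters, $\{x_k\}$ converges weakly to a point of $S$, and*
$$\min_{k\le N}E_k\le(K/N)^{1/4}\,d(x_1,S).\tag{3.12}$$

(3) *For any supercritical parameters, there is a problem with $H_1=H_2=\mathbb R^2$ and a starting point for which $\{x_k\}$ does not converge. If $\Lambda>2$, one can have $\|x_k\|\to\infty$.*

*For each choice of parameters in (1), the constant $1/\delta$ and the order $N^{-1/2}$ are best possible uniformly over problems. The same is true of the order $N^{-1/4}$ in (2).*

*Proof.* In cases (1) and (2), Lemma 3.4 shows that $\{\|x_k-z\|\}$ is nonincreasing for every $z\in S$. Take $z=P_Sx_1$. Then $R\le d(x_1,S)$ at every iteration, and the sum of the quantities $\Delta$ over all iterations is at most $d(x_1,S)^2$.

Summing Lemma 3.4(1) gives (3.11). Summing Lemma 3.4(2) gives $\sum E_k^4\le Kd(x_1,S)^4$, which implies (3.12). In both cases $E_k\to0$, so Lemma 2.3 yields weak convergence.

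Assertion (3) and the optimality statements are proved in Example 4.1. $\square$

**Corollary 3.6.** *Fix $m$, $\gamma$ and $\ell$. Algorithm 3.1, and in particular Algorithm 1.1, converges weakly to a solution for every problem and every starting point if and only if $\mu\le1/2$.*

*Proof.* We have $\mu_*(\Lambda)>1/2$ for all $\Lambda\ge2$, and $\mu_*(\Lambda)\to1/2$ as $\Lambda\to\infty$. $\square$

Lemma 3.4 also makes two standard routes to strong convergence available in the whole region, including the critical curve. They are error bounds (see [11, 14]) and Halpern's modification (see [9, 15]).

**Corollary 3.7.** *Let the parameters be subcritical or critical.*

(1) *If $c(\hat x)<0$ and $q(A\hat x)<0$ for some $\hat x$, then Algorithm 3.1 converges in norm, R-linearly.*

(2) *Let $u\in H_1$, $\beta_k\in(0,1)$, $\beta_k\to0$ and $\sum\beta_k=\infty$. If the update is replaced by $x_{k+1}=\beta_ku+(1-\beta_k)y_m$, then $x_k\to P_Su$ in norm.*

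*Proof.* (1) Put $f=\max\{c,q\circ A\}$. If $f(x_k)>0$, convexity shows that
$$x_k+\frac{f(x_k)}{f(x_k)-f(\hat x)}(\hat x-x_k)\in S.$$
By (2.1) and the boundedness of $\{x_k\}$, there is therefore $\kappa>0$ with $d(x_k,S)\le\kappa E_k$ for all $k$. Lemma 3.4(2), with $z=P_Sx_k$, gives
$$d(x_{k+1},S)^2\le\big(1-(\kappa^4K)^{-1}\big)d(x_k,S)^2.$$
The claim follows because Fejér monotonicity implies $\|x_j-x_k\|\le2d(x_k,S)$ for $j\ge k$.

(2) Let $z=P_Su$, and let $\Delta^{(k)}\ge0$ be the value of $\Delta$ at iteration $k$. The iterates are bounded, since $\|x_{k+1}-z\|\le\max\{\|u-z\|,\|x_k-z\|\}$. Moreover,
$$\|x_{k+1}-z\|^2\le(1-\beta_k)\|x_k-z\|^2+\beta_kb_k,\qquad b_k=2\langle u-z,x_{k+1}-z\rangle-\frac{1-\beta_k}{\beta_k}\Delta^{(k)}.$$
Suppose $b_k\ge\varepsilon>0$ along a subsequence. Along it $\Delta^{(k)}\to0$, so Lemma 3.4(2) gives $E_k\to0$ and $x_{k+1}-x_k\to0$. By Lemmas 2.3 and 2.1, $\limsup\langle u-z,x_{k+1}-z\rangle\le0$ along this subsequence, a contradiction. Thus $\limsup b_k\le0$, and Lemma 2.4 applies. $\square$

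We next allow Algorithm 1.1 to use, in place of $C_k$ and $Q_k$, any closed convex sets with
$$C\subset C_k'\subset C_k,\qquad Q\subset Q_k'\subset Q_k,\tag{3.13}$$
chosen before the $k$th linesearch. This covers exact projections, intersections of several subgradient half-spaces, and the balls of [18]. The residual $E_k$ is still defined through (1.2).

**Theorem 3.8.** *Fix $\gamma$ and $\ell$, and let $\mu_0=1-1/\sqrt2$. Algorithm 1.1 converges weakly to a solution for every problem, every starting point and every choice (3.13) if and only if $\mu\le\mu_0$. In that case $\sum E_k^2\le K'd(x_1,S)^2$, where $K'=\max\{26,\,22\Lambda,\,1/\lambda\}$.*

*Proof.* Let $\mu\le\mu_0$. We use the earlier notation with $m=2$ and with $C_k',Q_k'$ in place of $C_k,Q_k$. Lemma 3.2, (3.2) and (3.3) remain valid.

By (2.2),
$$\langle g_i,y_i-z\rangle\ge\alpha s_i^2,\qquad\langle g_{i+1},y_i-y_{i+1}\rangle\le\alpha s_{i+1}(s_i-s_{i+1})\le\tfrac14\alpha s_i^2.$$
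The linesearch gives $\|g_i-g_{i+1}\|\le\mu_0D$, so
$$\langle g_i,y_i-y_{i+1}\rangle\le\mu_0Dd_i+\tfrac14\alpha s_i^2\qquad(i=0,1).\tag{3.14}$$
Inserting these estimates in (3.2), we obtain
$$\Delta\ge W+\tfrac32\alpha(s_0^2+s_1^2),\qquad W=d_0^2+d_1^2-2\mu_0D^2.\tag{3.15}$$
Since $2\mu_0^2-4\mu_0+1=0$, we can factor
$$W=2(d_1-\mu_0D)\big(d_1-(1-\mu_0)D\big).$$

Taking $i=1$ and $v=y_1$ in (3.2) gives $d_1^2\le\langle g_1,y_1-y_2\rangle$. By (3.14), $d_1(d_1-\mu_0D)\le\alpha s_1^2/4$. If $d_1\le\mu_0D$, then $W\ge0$. Otherwise $(1-\mu_0)D-d_1\le(\mu_0^{-1}-2)d_1=\sqrt2\,d_1$, and so
$$W\ge-2\sqrt2\,d_1(d_1-\mu_0D)\ge-\alpha s_1^2/\sqrt2.$$
In either case,
$$\Delta\ge\tfrac32\alpha s_0^2+\tfrac34\alpha s_1^2.\tag{3.16}$$

If $d_1\le D/4$, then (3.15) gives $\Delta\ge(5/8-2\mu_0)D^2\ge D^2/26$. If $d_1>D/4$, then (3.3) and (3.16) give $D^2\le16\Lambda\alpha s_1^2\le22\Lambda\Delta$. Also $s_0^2\le\Delta/\lambda$ by (3.16).

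By (3.13), $E_k\le\max\{D,s_0\}$, so $E_k^2\le K'\Delta$. Summation and Lemma 2.3 prove the estimate and the convergence. Necessity of $\mu\le\mu_0$ is proved in Example 4.2. $\square$

**Remark 3.9.** With $m$ inner steps, the estimate used in [13] leads to the term $\sum d_i^2-2\mu D^2$, and hence to the range $\mu<1/(2m)$. Theorem 3.5 shows that no dependence on $m$ is needed. The theorem also contains Yang's constant-stepsize result: take $m=1$ and $\Lambda<2$ with $\mu\ge\Lambda$, so that the first trial is always accepted.

**Remark 3.10.** By (3.4), an iteration of Algorithm 3.1 needs only one application of $A$ and one of $A^*$, regardless of $m$ and the number of rejected stepsizes.

## 4. Examples

The following explicit orbits complete the proofs of Theorems 3.5 and 3.8. In both examples $A=I$ and $\gamma=\Lambda$. Reversing the scaling described after Lemma 3.2 gives the same orbits for any prescribed $\gamma$.

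**Example 4.1.** We adapt the familiar zigzag of subgradient projections near a narrow cone. Let $0<t<1$, $0\le\theta\le\min\{1,\Lambda/2\}$ and $b=1-2\theta/\Lambda\in[0,1]$. On $\mathbb R^2$ take
$$c(u,v)=tu+|v|,\qquad q(u,v)=-btu+|v|,\qquad x_1=(1,t).$$
Then $0\in S$. Put
$$\rho=1-\frac{2t^2\big(\chi(\theta)+b^2t^2\big)}{(1+t^2)(1+b^2t^2)}.\tag{4.1}$$
Since $\chi(\theta)\le1$, we have $\rho\ge(1-t^2)/(1+t^2)>0$. We claim that, if
$$2\theta\le\mu(1+\rho),\tag{4.2}$$
then for every $m$ and $\ell$,
$$x_k=\rho^{k-1}\big(1,(-1)^{k-1}t\big),\qquad d(x_k,C_k)=\frac{2t\rho^{k-1}}{1+t^2}\|x_1\|.\tag{4.3}$$

The half-spaces $C_1$ and $Q_1$ have $0$ on their boundaries, with outer normals $(t,1)$ and $(-bt,1)$. For the first trial $\alpha=\Lambda$,
$$g_0=\frac{2\theta t}{1+b^2t^2}(-bt,1),\qquad\|g_0\|\le2\theta t.$$
Since $\theta\le1$, we have $\langle x_1-g_0,(t,1)\rangle\ge0$. Thus $y_1$ is the projection of $x_1-g_0$ onto the line spanned by $(1,-t)$. Using $2\theta(1+b)=2-2\chi(\theta)$, we find
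$$y_1=\frac1{1+t^2}\Big(1-t^2+\frac{2\theta(1+b)t^2}{1+b^2t^2}\Big)(1,-t)=\rho(1,-t).$$
This point lies in $C_1\cap Q_1$, so the remaining inner steps do not move it. By (4.2),
$$\|g_0\|\le\mu(1+\rho)t\le\mu\|x_1-y_1\|,$$
and the trial is accepted. Both $c$ and $q$ are positively homogeneous, even in $v$, and differentiable where $v\neq0$. Induction therefore proves (4.3).

We now choose $\theta$ and $t$, recalling that $d(x_1,S)\le\|x_1\|$.

*Case 1: supercritical parameters.* If $\Lambda>2$, choose $\mu_*(\Lambda)<\theta<\min\{\mu,1\}$. Then $\chi(\theta)<0$, so $\rho>1$ for small $t$. Condition (4.2) holds, and $\|x_k\|\to\infty$. If $\Lambda=2$ and $\mu\ge1$, take $\theta=1$. Then $b=0$ and $\rho=1$, so (4.2) holds and the orbit has period two.

*Case 2: critical parameters.* Take $\theta=\mu-t^2$. Since $\chi(\mu)=0$, (4.1) gives a constant $M$ such that $0<1-\rho\le Mt^4$ for all small $t$. Then (4.2) also holds for all small $t$. Put $t=t_0N^{-1/4}$, where $t_0$ is sufficiently small and $Mt_0^4\le1/2$. Bernoulli's inequality gives $\rho^N\ge1/2$, so
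$$\min_{k\le N}E_k\ge\tfrac12t_0N^{-1/4}d(x_1,S).$$

*Case 3: subcritical parameters.* Take $\theta=0$ and $t=1/(2\sqrt N)$. Then (4.2) holds and $\rho\ge1-1/(2N)$, so
$$\min_{k\le N}E_k\ge\tfrac14N^{-1/2}d(x_1,S).$$
For the constant in (3.11), fix $0<\theta<\min\{\mu,\Lambda/2\}$. As $t\to0$, we have $\rho=1-2\chi(\theta)t^2+O(t^4)$. Hence (4.2) eventually holds, and
$$\frac1{\|x_1\|^2}\sum_{k\ge1}d(x_k,C_k)^2=\frac{4t^2}{(1+t^2)^2(1-\rho^2)}\longrightarrow\frac1{\chi(\theta)}.$$
Letting $\theta\uparrow\min\{\mu,\Lambda/2\}$ shows that $1/\delta$ cannot be lowered.

**Example 4.2.** Let $\mu>\mu_0$. We construct an unbounded orbit of Algorithm 1.1 in $\mathbb R^3$, with sets satisfying (3.13). For small $\varepsilon>0$, put $\sigma=2-\sqrt2$, $\beta=2\sqrt2-2+2\varepsilon$, and
$$y_1=(\varepsilon,0,1/\varepsilon),\qquad y_0=y_1+(1,1,-\beta\varepsilon),\qquad y_2=y_1-(\sigma,0,0),$$
$$g_0=(1,\beta-1,-\beta\varepsilon),\qquad g_1=(\sigma,-\sigma-\varepsilon,0),\qquad g_2=(-\varepsilon,-\sigma,0).$$
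As $\varepsilon\to0$, both $\|g_0-g_1\|$ and $\|g_1-g_2\|$ tend to $\sigma=2\mu_0$, while $\|y_0-y_1\|+\|y_1-y_2\|\to2$. Also
$$\|y_2\|^2-\|y_0\|^2=2(1-\sigma)\varepsilon-\beta^2\varepsilon^2.$$
We can therefore fix $\varepsilon<1/2$ such that
$$\max_{i=0,1}\|g_i-g_{i+1}\|\le\mu(\|y_0-y_1\|+\|y_1-y_2\|),\qquad\|y_2\|>\|y_0\|.\tag{4.4}$$

Let $C_1'=\operatorname{conv}\{0,y_1,y_2\}$. All its points have second coordinate zero. Since $y_0-g_0=y_1+(0,2-\beta,0)$ and $y_1-g_1=y_2+(0,\sigma+\varepsilon,0)$,
$$P_{C_1'}(y_i-g_i)=y_{i+1}\qquad(i=0,1).\tag{4.5}$$

The values of $\langle g_i,y_i-v\rangle$ are as follows.

| | $v=0$ | $v=y_0$ | $v=y_1$ | $v=y_2$ |
|---|---|---|---|---|
| $i=0$ | $\varepsilon+\beta^2\varepsilon^2$ | $0$ | $\beta+\beta^2\varepsilon^2$ | $\sigma+\beta+\beta^2\varepsilon^2$ |
| $i=1$ | $\sigma\varepsilon$ | $\varepsilon$ | $0$ | $\sigma^2$ |
| $i=2$ | $\varepsilon(\sigma-\varepsilon)$ | $\sigma+\varepsilon(1+\sigma)$ | $\sigma\varepsilon$ | $0$ |

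They are positive whenever $v\ne y_i$. Put $\pi_i=y_i-g_i/\gamma$ and $Q_1'=\operatorname{conv}\{0,\pi_0,\pi_1,\pi_2\}$. For large $\gamma$, we have $\langle g_i,\pi_i-v\rangle\ge0$ for each of the four points $v$ generating $Q_1'$. Lemma 2.1 gives $P_{Q_1'}y_i=\pi_i$, that is,
$$\gamma(I-P_{Q_1'})y_i=g_i\qquad(i=0,1,2).\tag{4.6}$$

It remains to choose $c$ and $q$. We have
$$\langle y_0,y_0-y_1\rangle=2+\varepsilon-\beta+\beta^2\varepsilon^2>0,\qquad\langle y_0,y_1-y_2\rangle>0,\qquad\langle y_0,g_0\rangle>0.$$
Thus, for a fixed sufficiently large $\gamma$, $\langle y_0,v\rangle<\|y_0\|^2$ on the compact set $C_1'\cup Q_1'$. Choose $\tau\ge2$ such that $\langle y_0,v\rangle\le(1-1/\tau)\|y_0\|^2$ on this set. Let $c=q=\|\cdot\|^\tau$ and $x_1=y_0$. Then $C=Q=S=\{0\}$, and the last inequality defines both half-spaces (1.2). Hence (3.13) holds for $k=1$.

By (4.4)–(4.6), the first trial is accepted and $x_2=y_2$. Write $y_2=Ty_0$, where $T=\rho U$, $U$ is orthogonal and $\rho=\|y_2\|/\|y_0\|>1$. Put $C_k'=T^{k-1}C_1'$ and $Q_k'=T^{k-1}Q_1'$. The half-spaces (1.2), the projections and the test (1.3) are all equivariant under $T$. By induction, (3.13) holds for all $k$ and $x_k=T^{k-1}x_1$. Hence $\|x_k\|\to\infty$.

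## 5. Conclusions

Under the assumptions of [13], and with no change to the algorithm, the range $0<\mu<1/4$ extends to $0<\mu\le1/2$, and no larger range is valid for every operator. For a prescribed value of $\gamma\|A\|^2$, Theorem 3.5 settles every parameter choice, including the boundary cases. It also identifies the change in the worst-case order of the best residual from $N^{-1/2}$ to $N^{-1/4}$ on the critical curve.

For arbitrary convex relaxations satisfying (3.13), the exact two-step tolerance is $1-1/\sqrt2$. This threshold concerns that whole class, and particular choices such as balls may admit a larger one.
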